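\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[authoryear]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\XX}{\mathbb X}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\KK}{\mathbb K}
\newcommand{\HK}{\mathcal H_K}
\newcommand{\be}{\mathbf e}
\newcommand{\bc}{\mathbf c}
\newcommand{\bg}{\mathbf g}
\newcommand{\bh}{\mathbf h}
\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}
\newcommand{\bz}{\mathbf z}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bbf}{\mathbf f}
\newcommand{\bbeta}{\boldsymbol\beta}
\newcommand{\bepsilon}{\boldsymbol\epsilon}

\title{A short proof of the error bound for debiased distributed learning in sparse partial linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}

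\begin{document}
\maketitle

\begin{abstract}
Lv and Lian bounded the sup-norm error of an average of debiased, doubly penalized estimators in a sparse partial linear model. Most of their proof concerns the estimator on one machine, whose linear and nonparametric parts are localized jointly by empirical process theory. We give a short, self-contained proof in which the nonparametric estimator never appears. Profiling leaves an ordinary Lasso, and we verify its compatibility condition by one determinant computation and one truncation. Every probability estimate is a scalar Chernoff bound followed by a union bound. The proof covers all sparsity levels and dimensions allowed by the original argument, drops three of its hypotheses, and removes the random factors from the bound.
\end{abstract}

\section{Introduction}
When a sample of size $N$ is stored on $m$ machines, the cheapest way to use it is to fit a model on each machine and average the fits. Averaging does not reduce the bias of a penalized fit, so each fit must be corrected first. For sparse linear regression this was done by \citet{Lee2017} and \citet{Battey2018}.

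\citet{LL} extended the method to the partial linear model (PLM)
\begin{equation}\label{model}
Y_i=X_i'\bbeta^*+f^*(T_i)+\epsilon_i,\qquad i=1,\dots,N.
\end{equation}
The observations are i.i.d., $\bbeta^*\in\RR^p$ vanishes outside a set $S$ of size $s^*\ge1$, and $f^*$ lies in a reproducing kernel Hilbert space $\HK$. Each machine holds $n=N/m$ observations and solves
\begin{equation}\label{double}
\min_{\bbeta\in\RR^p,\,f\in\HK}\ \frac1{2n}\sum_{i=1}^n\big(Y_i-X_i'\bbeta-f(T_i)\big)^2+\lambda_1\|\bbeta\|_1+\frac{\lambda_2}2\|f\|_K^2 .
\end{equation}
Their main theorem bounds the $\ell_\infty$ error of the average of the debiased solutions.

The hard part is to show that the solution of \eqref{double} attains the Lasso rate $\|\hat\bbeta-\bbeta^*\|_1=O_p(s^*\sqrt{\log p/n})$. Both \citet{Muller2015} and \citet{LL} do this in two stages. They first obtain a slow rate for the pair $(\hat\bbeta,\hat f)$, using symmetrization, contraction, complexity bounds and concentration for suprema of empirical processes. A second argument then improves the rate for $\hat\bbeta$. For other estimators there are more direct treatments. \citet{Ma2016} replace $\HK$ by a spline space, while \citet{Zhu2017} and \citet{Zhu2019} run the Lasso on residuals from preliminary regressions on $T$. \citet{Chern2017} study a combined $\ell_1$ and ridge penalty as a Lasso on transformed data, under a condition on the transformed design.

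We apply the last two points of view to \eqref{double}, and simplify the proof in two places. First, we obtain the local rate in one stage. Eliminating $f$ gives a Lasso weighted by the residual matrix $W$ of kernel ridge regression. Lv and Lian record this form but do not use it to prove the local rate. Multiplying a column of the design by $W$ nearly produces the corresponding column of $X-\EE[X|T]$, so the usual Lasso argument applies with little change.

Second, we treat the debiasing matrix one row at a time. We keep the three-term error decomposition of Lv and Lian, but control all three terms by the diagonal entry of the row. No convergence rate for the debiasing matrix is needed.

Section 2 defines the estimator, and Section 3 states the main theorem and compares its hypotheses with the original ones. Section 4 states the local results. Section 5 contains the complete proof, and Section 6 concludes. The Appendix discusses two of the hypotheses and is not used in the proof. Results of \citet{LL} are numbered as in the arXiv version.

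{\bf Notations}. For $u,v\in\RR^n$ let $\langle u,v\rangle_n=u'v/n$ and $\|u\|_n^2=\langle u,u\rangle_n$. For $v\in\RR^p$, $v_S$ is its restriction to $S$ and $v_{-j}$ omits coordinate $j$. The unit vectors are $\be_j$. We write $\simeq$ for equality of order and set
$$r=\sqrt{\log p/n}.$$
The letter $C$ denotes a constant, independent of $n,p,m,s^*$ and $\lambda_1$, which may change from line to line.

\section{Background and The Estimator}

\subsection{Reproducing kernel Hilbert space}
We use the setting of \citet[Section 2.1]{LL}. The variable $T$ has law $\rho_T$ on a compact set. The kernel satisfies $K(t,t)\le1$, so $\|h\|_\infty\le\|h\|_K$ for $h\in\HK$. It has the expansion
$$K(t,t')=\sum_{\ell\ge1}\mu_\ell\phi_\ell(t)\phi_\ell(t'),$$
in which every $\mu_\ell$ is positive and $\{\phi_\ell\}$ is an orthonormal basis of $L_2(\rho_T)$. In particular each $\phi_\ell$ belongs to $\HK$, and $\HK$ is dense in $L_2(\rho_T)$.

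\subsection{The Debiased Estimator}
Fix a machine; we show its index $l$ only when needed. Let $\XX$ be its $n\times p$ design matrix, $\bY$ and $\bepsilon$ its response and noise vectors, and $\KK=(K(T_i,T_k))_{i,k\le n}$. For a function $h$ write $\bh=(h(T_i))_{i\le n}$. Put
$$W=\big(I+\KK/(n\lambda_2)\big)^{-1},\qquad U=\big(I+\KK/\lambda_2\big)^{-1},\qquad \tilde\Sigma=\XX'U\XX/n.$$
Lv and Lian denote $W$ and $U$ by $\mathbb I-\mathbb A$ and $\mathbb I-\mathbb A_u$. Both matrices are symmetric with eigenvalues in $(0,1]$. Minimizing \eqref{double} over $f$ is a kernel ridge regression, and substituting its solution gives
\begin{equation}\label{lasso}
\hat\bbeta\in\arg\min_{\bbeta}\ \tfrac12\|W^{1/2}(\bY-\XX\bbeta)\|_n^2+\lambda_1\|\bbeta\|_1 .
\end{equation}

The debiasing matrix $\hat\Theta$ comes from the nodewise Lasso of \citet{Geer2014}. Its $j$-th row is $\gamma'/\hat\tau_j^2$, where
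\begin{equation}\label{node}
\gamma\in\arg\min_{v:\,v_j=1}\big\{v'\tilde\Sigma v+2\lambda^0\|v_{-j}\|_1\big\},\qquad
\hat\tau_j^2=\gamma'\tilde\Sigma\gamma+\lambda^0\|\gamma_{-j}\|_1 .
\end{equation}
The debiased local estimator and the averaged estimator are
\begin{equation}\label{average}
\check\bbeta=\hat\bbeta+\frac1n\hat\Theta\XX'U(\bY-\XX\hat\bbeta),\qquad
\bar\bbeta=\frac1m\sum_{l=1}^m\check\bbeta^{(l)} .
\end{equation}

\section{Theoretical Results}
We keep the labels of \citet{LL} and list only the parts of their assumptions that we use.

\medskip
{\bf Assumption A}. The norm $\|f^*\|_K$ is bounded. The $\epsilon_i$ are standard normal and independent of the covariates.

{\bf Assumption B}. The coordinates of $X$ satisfy $|X^{(j)}|\le C_0$.

{\bf Assumption C}. Let $g_j^*$ minimize $\EE(X^{(j)}-g(T))^2$ over $g\in\HK$, and let $X_T=(X^{(j)}-g_j^*(T))_{j\le p}$. The eigenvalues of $\EE[X_TX_T']$ are at least $\Lambda_{\min}>0$, and $\max_j\|g_j^*\|_K^2\le\Lambda_K$.

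{\bf Assumption D}. For some $0<\tau<1$, $\mu_\ell\le C_1\ell^{-1/\tau}$.

\medskip
Each coordinate of $X_T$ is orthogonal to $\HK$, and hence to all of $L_2(\rho_T)$. Therefore
\begin{equation}\label{centered}
X_T=X-\EE[X|T],\qquad \Xi:=\EE[\mathrm{Var}(X|T)]=\EE[X_TX_T'].
\end{equation}
Let $s_{\max}$ be the largest number of nonzero entries in a row of $\Xi^{-1}$.

\medskip
{\bf Assumption E}. $\ \eta:=\max_{l\le m,\,j\le p}\|\tilde\Sigma^{(l)}\Xi^{-1}\be_j-\be_j\|_\infty=O_p(r)$.

\medskip
This is the coherence condition in the form used in the original proof, which applies it to $\Xi^{-1}$ and to all machines at once. (Its printed statement has $\Xi$ in place of $\Xi^{-1}$.) We have dropped the upper eigenvalue bound B(ii), the sup-norm inequality D(ii), and the half of Assumption E that postulates a rate for $\hat\Theta-\Xi^{-1}$.

Limits are taken as
\begin{equation}\label{regime}
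n,p\to\infty,\qquad s^*(s^*+\log p)=o(n),\qquad m\le p^a,
\end{equation}
where $a>0$ is an arbitrary constant. Theorem 1 of \citet{LL} leaves its asymptotic regime implicit, and \eqref{regime} contains the one in which it is proved. That proof invokes their Theorem 3, which requires $s^*=O(n^{1/(1+\tau)-1/2})$, so $s^*=o(\sqrt n)$. It also rests on their Lemmas 1 and 8, which require $s^*\log p/n=O(\lambda_2)=o(1)$ and a sufficiently large ratio $\lambda_1/r$. Their local bound has failure probability of order $1/p$ on each machine, which covers $m=o(p)$. Some restriction on the regime is unavoidable: Appendix A shows that the bound is false without one.

\begin{thm}\label{main}
Suppose that Assumptions A--E and \eqref{regime} hold. Let
$$\lambda^0\simeq\lambda_1\simeq\sqrt{\log p/n},\qquad \lambda_2\simeq n^{-1/(1+\tau)},$$
with $\lambda_1\ge Lr$ for a sufficiently large constant $L$. Then
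\begin{equation}\label{ours}
\|\bar\bbeta-\bbeta^*\|_\infty=O_p\Big((s^*+s_{\max})\frac{\log p}n+n^{-\frac{2+\tau}{2(1+\tau)}}+\sqrt{\frac{\log p}N}\Big).
\end{equation}
In particular, for any $l$,
\begin{align}\label{theirs}
\|\bar\bbeta-\bbeta^*\|_\infty=O_p\Big((s^*+s_{\max})\frac{\log p}n
&+\sqrt{\lambda_{\max}(\hat\Theta^{(l)})}\,n^{-\frac{2+\tau}{2(1+\tau)}}\nonumber\\
&+\sqrt{\max_j\hat\Theta^{(l)}_{jj}}\sqrt{\frac{\log p}N}\Big).
\end{align}
\end{thm}

The bound \eqref{theirs} is Theorem 1 of \citet{LL}. Since $\hat\Theta$ need not be symmetric, $\lambda_{\max}$ may be read as its spectral radius, its spectral norm, or the top eigenvalue of its symmetric part. Comparing the three terms in \eqref{ours} shows how many machines can be used without loss.

\begin{cor}
Under the conditions of Theorem \ref{main}, $\|\bar\bbeta-\bbeta^*\|_\infty=O_p(\sqrt{\log p/N})$ whenever
$$m\le\min\Big\{\frac{\sqrt{N/\log p}}{s^*+s_{\max}},\ N^{1/(2+\tau)}\Big\}.$$
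\end{cor}

\section{Estimation on Local Estimators}
Throughout this section, Assumptions A--D and \eqref{regime} hold, $\lambda_2\simeq n^{-1/(1+\tau)}$, and $n$ is large. The phrase \emph{with high probability} means with probability at least $1-Cp^{-a-1}$. Such an event holds on all $m$ machines with probability at least $1-C/p$.

The standard Lasso argument \citep{Bickel2009} needs a bound on the noise level and a compatibility condition. For \eqref{lasso} they read as follows.

\begin{prop}\label{noise}
With high probability, $\xi:=\XX'W(\bbf^*+\bepsilon)/n$ satisfies $\|\xi\|_\infty\le Cr$.
\end{prop}

\begin{prop}\label{compat}
With high probability, every $v\in\RR^p$ satisfies
$$\|v_S\|_1\le C\sqrt{s^*}\,\|W^{1/2}\XX v\|_n+\tfrac18\|v\|_1 .$$
\end{prop}

We take $L$ to be twice the constant in Proposition \ref{noise}.

\begin{thm}\label{local}
If $\lambda_1\ge Lr$, then $\|\hat\bbeta-\bbeta^*\|_1\le Cs^*\lambda_1$ with high probability.
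\end{thm}

\section{Proofs}
Put $\kappa=(a+2)\log p$. An intersection of $O(p)$ events, each failing with probability $O(e^{-\kappa})$, holds with high probability. Note also that $\lambda_2=o(n^{-1/2})$, because $\tau<1$.

Write the $j$-th column of $\XX$ as $\bx_j=\bz_j+\bg_j$, where $\bg_j=(g_j^*(T_i))_{i\le n}$, and let $\ZZ$ have columns $\bz_j$. By \eqref{centered}, given the $T_i$, the entries of $\bz_j$ are independent and centered, and each lies in an interval of length $2C_0$. Hoeffding's lemma gives
\begin{equation}\label{subg}
\EE\big[\exp(u'\bz_j)\,\big|\,T_1,\dots,T_n\big]\le\exp(C_0^2\|u\|_2^2/2),\qquad u\in\RR^n .
\end{equation}

\subsection{Noise Level for Local Estimators}
The following fact about ridge regression is standard. Its second inequality also appears in \citet{LL}.

\begin{lem}\label{ridge}
For $h\in\HK$,
$$\|W^{1/2}\bh\|_n^2\le\lambda_2\|h\|_K^2,\qquad \|U^{1/2}\bh\|_n^2\le(\lambda_2/n)\|h\|_K^2 .$$
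\end{lem}

\begin{proof}
For $\nu>0$ let $\bc=(\nu I+\KK)^{-1}\bh$. By the reproducing property,
$$\bc'\bh=\Big\langle h,\sum_ic_iK(T_i,\cdot)\Big\rangle_K\le\|h\|_K\sqrt{\bc'\KK\bc}\le\|h\|_K\sqrt{\bc'\bh}.$$
Hence $\bh'(I+\KK/\nu)^{-1}\bh=\nu\,\bc'\bh\le\nu\|h\|_K^2$. Take $\nu=n\lambda_2$ and $\nu=\lambda_2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{noise}]
We have
$$\xi_j=\langle W\bx_j,\bepsilon\rangle_n+\langle\bz_j,W\bbf^*\rangle_n+\langle\bg_j,W\bbf^*\rangle_n .$$
Given the covariates, the first term is centered normal with variance at most $C_0^2/n$. By \eqref{subg} and $\|W\bbf^*\|_n\le\|f^*\|_K$, the second is sub-Gaussian with variance parameter $C_0^2\|f^*\|_K^2/n$. Each is therefore at most $C\sqrt{\kappa/n}$ in absolute value, except with probability $2e^{-\kappa}$. By Cauchy--Schwarz and Lemma \ref{ridge}, the third has absolute value at most $\lambda_2\|g_j^*\|_K\|f^*\|_K\le Cr$. Take a union bound over $j$.
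\end{proof}

\subsection{Compatibility for Local Estimators}
We show that $W$ hardly changes $\bz_j$, and that $\ZZ$ satisfies a compatibility condition. The first lemma combines the Gaussian linearization used by \citet{Hsu2012} with Fredholm's expansion of a determinant. A similar bound for the expected log-determinant is in \citet{Seeger2008}.

\begin{lem}\label{det}
For every $\lambda_2>0$ and every $j$,
$$\EE\exp\Big(\frac{\bz_j'(I-W)\bz_j}{2C_0^2}\Big)\le\prod_{\ell\ge1}\Big(1+\frac{\mu_\ell}{\lambda_2}\Big)\le\exp(C\lambda_2^{-\tau}).$$
\end{lem}

\begin{proof}
Let $\zeta\sim N(0,I_n)$ be independent of the data. The left side equals $\EE\exp(\zeta'(I-W)^{1/2}\bz_j/C_0)$. By \eqref{subg} it is at most
$$\EE\exp\big(\zeta'(I-W)\zeta/2\big)=\EE(\det W)^{-1/2}\le\EE\det\big(I+\KK/(n\lambda_2)\big).$$
Expand the last determinant in principal minors. By the Cauchy--Binet formula, the leading $k\times k$ minor of $\KK$ is
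$$\sum_{\ell_1<\dots<\ell_k}\mu_{\ell_1}\cdots\mu_{\ell_k}\,\big[\det(\phi_{\ell_q}(T_i))_{q,i\le k}\big]^2 .$$
Each determinant in brackets is a sum of $k!$ orthonormal random variables, so its square has mean $k!$. Since $\binom nk k!\le n^k$,
$$\EE\det\Big(I+\frac{\KK}{n\lambda_2}\Big)=\sum_{k=0}^n\binom nk\frac{k!}{(n\lambda_2)^k}\sum_{\ell_1<\dots<\ell_k}\mu_{\ell_1}\cdots\mu_{\ell_k}\le\prod_{\ell\ge1}\Big(1+\frac{\mu_\ell}{\lambda_2}\Big).$$
By Assumption D, the logarithm of the product is at most
$$\int_0^\infty\log(1+C_1x^{-1/\tau}/\lambda_2)\,dx=(C_1/\lambda_2)^{\tau}\int_0^\infty\log(1+x^{-1/\tau})\,dx,$$
and the last integral is finite because $\tau<1$.
\end{proof}

The second lemma constructs an approximate dual certificate, an idea from \citet{Gross2011} and \citet{Candes2011}; see \citet{Kueng2014} for general covariances. Here one truncated step suffices. For related bounds see \citet{Geer2014b}, who also truncate but assume higher order isotropy, and \citet{Rudelson2013}, who treat bounded designs by chaining.

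\begin{lem}\label{cert}
Let $\delta=\sqrt{(s^*+\kappa)/n}$. With high probability, every $v\in\RR^p$ satisfies
$$\|v_S\|_1\le C\sqrt{s^*}\,\big(\|\ZZ v\|_n+\delta\|v\|_1\big).$$
\end{lem}

\begin{proof}
Fix $\sigma\in\RR^p$ with entries $\pm1/\sqrt{s^*}$ on $S$ and $0$ elsewhere. Put
$$y=\sigma'\Xi^{-1}X_T,\qquad w=y\,1\{|y|\le1/\delta\}.$$
Then $\EE[yX_T]=\sigma$ and $\EE y^2\le1/\Lambda_{\min}$. Since $|y-w|\le\delta y^2$ and $\|X_T\|_\infty\le2C_0$, we have $\|\EE[wX_T]-\sigma\|_\infty\le C\delta$.

Let $V$ be any of the $p+1$ variables $wX_T^{(1)},\dots,wX_T^{(p)},\delta w^2$. For a constant $c_0$, $|V|\le c_0/\delta$ and $\EE V^2\le c_0^2$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives
$$\EE\exp\big(\pm\delta(V-\EE V)/c_0\big)\le\exp(\delta^2).$$
So the sample mean of $V$ is within $2c_0\delta$ of $\EE V$, except with probability $2e^{-n\delta^2}=2e^{-s^*-\kappa}$.

Take a union bound over $V$ and the $2^{s^*}$ choices of $\sigma$. With high probability, for every $\sigma$ the vector $\bw\in\RR^n$ of sample values of $w$ satisfies
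$$\|\ZZ'\bw/n-\sigma\|_\infty\le C\delta,\qquad\|\bw\|_n\le C.$$
Given $v$, choose $\sigma$ with the signs of $v_S$. Then
$$\frac{\|v_S\|_1}{\sqrt{s^*}}=\sigma'v\le\langle\bw,\ZZ v\rangle_n+C\delta\|v\|_1\le C\|\ZZ v\|_n+C\delta\|v\|_1,$$
as claimed.
\end{proof}

\begin{proof}[Proof of Proposition \ref{compat}]
We have $\bz_j-W\bx_j=(I-W)\bz_j-W\bg_j$ and $\lambda_2^{-\tau}\simeq n\lambda_2$. By Lemmas \ref{ridge} and \ref{det} and Markov's inequality, with high probability, for all $j$,
$$\|\bz_j-W\bx_j\|_n^2\le\frac2n\bz_j'(I-W)\bz_j+2\lambda_2\Lambda_K\le C(\lambda_2+\kappa/n).$$
Hence $\|\ZZ v\|_n\le\|W^{1/2}\XX v\|_n+C(\sqrt{\lambda_2}+\delta)\|v\|_1$ for all $v$. Insert this in Lemma \ref{cert}. The coefficient of $\|v\|_1$ becomes $C\sqrt{s^*}(\sqrt{\lambda_2}+\delta)$, which tends to zero by \eqref{regime} and $\lambda_2=o(n^{-1/2})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{local}]
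Let $\Delta=\hat\bbeta-\bbeta^*$ and $Q=\|W^{1/2}\XX\Delta\|_n$. Comparing \eqref{lasso} at $\hat\bbeta$ and at $\bbeta^*$ gives
$$\tfrac12Q^2\le\xi'\Delta+\lambda_1\big(2\|\Delta_S\|_1-\|\Delta\|_1\big).$$
On the events of Propositions \ref{noise} and \ref{compat} we have $\|\xi\|_\infty\le\lambda_1/2$, and so
$$Q^2+\lambda_1\|\Delta\|_1\le4\lambda_1\|\Delta_S\|_1\le4C\lambda_1\sqrt{s^*}\,Q+\tfrac12\lambda_1\|\Delta\|_1 .$$
Since $4C\lambda_1\sqrt{s^*}\,Q\le Q^2+4C^2s^*\lambda_1^2$, it follows that $\|\Delta\|_1\le8C^2s^*\lambda_1$.
\end{proof}

\subsection{Proof for Averaging Estimator}
The first two inequalities below are the usual consequences of the nodewise optimality conditions \citep{Geer2014}. The third replaces the assumed rate for $\hat\Theta$.

\begin{lem}\label{rows}
If $\eta\le1/4$, then $\hat\Theta$ is well defined and its $j$-th row $b'$ satisfies
$$\|\tilde\Sigma b-\be_j\|_\infty\le\lambda^0b_j,\qquad b'\tilde\Sigma b\le b_j,\qquad
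\frac1{C_0^2}\le b_j\le\frac{2(1+\eta\sqrt{s_{\max}})}{\Lambda_{\min}}+\frac{4\eta}{\lambda^0}.$$
\end{lem}

\begin{proof}
If $\hat\tau_j=0$, then $\gamma=\be_j$ and the $j$-th row of $\tilde\Sigma$ vanishes, which forces $\eta\ge1$. So $b=\gamma/\hat\tau_j^2$ is well defined, and $b_j=1/\hat\tau_j^2$.

Optimality in \eqref{node} says that $-(\tilde\Sigma\gamma)_{-j}/\lambda^0$ is a subgradient of $\|\cdot\|_1$ at $\gamma_{-j}$. Thus $\|(\tilde\Sigma\gamma)_{-j}\|_\infty\le\lambda^0$ and $(\tilde\Sigma\gamma)_j=\gamma'\tilde\Sigma\gamma+\lambda^0\|\gamma_{-j}\|_1=\hat\tau_j^2$. This is the first inequality. The definition of $\hat\tau_j^2$ gives $b'\tilde\Sigma b\le b_j$ and $\|b_{-j}\|_1\le1/\lambda^0$. Comparing $\gamma$ with $\be_j$ in \eqref{node} gives $\hat\tau_j^2\le\tilde\Sigma_{jj}\le C_0^2$.

For the upper bound on $b_j$, let $\omega=\Xi^{-1}\be_j$. Then
$$b_j=b'\tilde\Sigma\omega+b'(\be_j-\tilde\Sigma\omega)\le\tfrac12b_j+\tfrac12\omega'\tilde\Sigma\omega+\eta\,(b_j+1/\lambda^0),$$
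so $b_j\le2\omega'\tilde\Sigma\omega+4\eta/\lambda^0$. Finally, $\omega$ has at most $s_{\max}$ nonzero entries and $\|\omega\|_2\le1/\Lambda_{\min}$. Therefore $\omega'\tilde\Sigma\omega\le\omega_j+\eta\|\omega\|_1\le(1+\eta\sqrt{s_{\max}})/\Lambda_{\min}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We work on the event $\{\eta\le1/4\}$. It depends only on the covariates, and its probability tends to one because $r\to0$. By Lemma \ref{rows} and Assumption E,
\begin{equation}\label{diag}
C_0^{-2}\le M:=\max_{l,j}\hat\Theta^{(l)}_{jj}=O_p(1+r\sqrt{s_{\max}})=O_p(1+s_{\max}r^2).
\end{equation}
On each machine, substituting \eqref{model} in \eqref{average} gives
$$\check\beta_j-\beta_j^*=(\be_j-\tilde\Sigma b)'(\hat\bbeta-\bbeta^*)+\langle U\XX b,\bbf^*\rangle_n+\langle U\XX b,\bepsilon\rangle_n,$$
where $b'$ is the $j$-th row of $\hat\Theta$.

By Lemma \ref{rows} and Theorem \ref{local}, with probability at least $1-C/p$ the first term has absolute value at most $CMs^*\lambda^0\lambda_1$ for all $j$ and $l$.

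Since $\|U^{1/2}\XX b\|_n^2=b'\tilde\Sigma b\le M$, Cauchy--Schwarz and Lemma \ref{ridge} bound the absolute value of the second term by $\|f^*\|_K\sqrt{M\lambda_2/n}$.

Given all covariates, the third terms of the $m$ machines are independent centered normal variables, with variances $\|U\XX b\|_n^2/n\le M/n$. Their average has variance at most $M/N$. With probability at least $1-2/p$, its absolute value is at most $2\sqrt{M\log p/N}$ for all $j$.

As $\sqrt M\le C_0M$, these three bounds give
$$\|\bar\bbeta-\bbeta^*\|_\infty=O_p(MR),\qquad R=s^*r^2+\sqrt{\lambda_2/n}+\sqrt{\log p/N}.$$
Since $R\to0$, \eqref{diag} yields $MR=O_p(R+s_{\max}r^2)$, which is \eqref{ours}. Both $\max_j\hat\Theta^{(l)}_{jj}$ and $\lambda_{\max}(\hat\Theta^{(l)})$ are at least $\mathrm{tr}(\hat\Theta^{(l)})/p\ge C_0^{-2}$, so \eqref{theirs} follows.
\end{proof}

\section{Conclusions}
The error bound of Lv and Lian can be proved without any estimate of $\hat f$. The kernel enters the estimates through two facts: the residual matrix nearly annihilates smooth functions (Lemma \ref{ridge}), and it nearly preserves conditionally centered noise (Lemma \ref{det}). The rest is an argument about the linear model. Our method depends on the squared loss, so it does not address the nonsmooth losses that motivated their local analysis.

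\appendix
\section*{Appendix}

{\bf Appendix A. A Restriction on the Regime Is Necessary}

\medskip
Let $m=1$ and $f^*=0$. Let $T$ be uniform on $[0,1]$, and let $\HK$ be the periodic Sobolev space of order two, so that $\tau=1/4$. Let the coordinates of $X$ be independent random signs, independent of $T$. Take $s^*=\lfloor n^{1/4}\rfloor$, $p=\lceil\exp(n^{4/5})\rceil$ and $\lambda^0=5r$. Then $\Xi=I$. Assumptions A--D of \citet{LL} hold, and so does the sparsity condition of their Theorem 3.

Lemma \ref{det}, with $\lambda_2/n$ in place of $\lambda_2$, gives $\max_j\bx_j'(I-U)\bx_j/n=o_p(r)$. By Cauchy--Schwarz and Hoeffding's inequality, with probability tending to one all entries of $\tilde\Sigma-I$ are at most $4r$ in absolute value. Then $\gamma=\be_j$ in \eqref{node} and $\hat\Theta=\mathrm{diag}(1/\tilde\Sigma_{jj})$. Thus both halves of their Assumption E hold, and the right side of \eqref{theirs} is $O_p(n^{1/20})$.

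Now let $\bbeta^*=n1_S$, with $S$ uniform among sets of size $s^*$. Given the covariates, the law of $\bY$ depends on $S$ only through $\XX1_S$, which takes at most $(s^*+1)^n$ values. Any procedure therefore recovers $S$ with probability at most $(s^*+1)^n/\binom p{s^*}\to0$. An estimate with $\ell_\infty$ error below $n/2$ would recover $S$. So for some sequence of sets $S$, $\|\bar\bbeta-\bbeta^*\|_\infty\ge n/2$ with probability tending to one.

\bigskip
\noindent{\bf Appendix B. Kernels Whose Space Is Not Dense}

\medskip
Completeness of $\{\phi_\ell\}$ was used only for \eqref{centered}. It can be dropped if the eigenvalues of $\Xi$ are at least $\Lambda_{\min}$ and $s^*r\to0$. The second condition holds throughout the range of the original proof, where $s^*r=O(\lambda_2/r)$. Let $\mathbb G$ have rows $\EE[X_i|T_i]'$ and redefine $\ZZ=\XX-\mathbb G$. Then \eqref{subg} and Lemmas \ref{ridge}, \ref{det} and \ref{rows} still hold, and only the two propositions need attention.

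In Proposition \ref{noise} the middle term is $\langle\bx_j-\bg_j,W\bbf^*\rangle_n$. With $\bc=(n\lambda_2I+\KK)^{-1}\bbf^*$, the vector $W\bbf^*$ lists the values of $f^*-\sum_ic_iK(T_i,\cdot)$. By the proof of Lemma \ref{ridge}, this function has norm at most $2\|f^*\|_K$. So the middle term is bounded by
$$2\|f^*\|_K\Big\|\frac1n\sum_i\big(X_i^{(j)}-g_j^*(T_i)\big)K(T_i,\cdot)\Big\|_K .$$
The summands are independent and bounded, and they are centered by the definition of $g_j^*$. The norm thus has mean at most $C/\sqrt n$. By the bounded differences inequality it is at most $Cr$, except with probability $e^{-\kappa}$.

For Proposition \ref{compat}, start from
$$\|W^{1/2}\XX v\|_n^2\ge v'\big(\ZZ'\ZZ-\ZZ'(I-W)\ZZ+2\ZZ'W\mathbb G\big)v/n .$$
With high probability, all entries of $\ZZ'\ZZ/n-\Xi$, $\ZZ'(I-W)\ZZ/n$ and $\ZZ'W\mathbb G/n$ are at most $Cr$ in absolute value. This follows from Hoeffding's inequality, Lemma \ref{det} with Cauchy--Schwarz, and \eqref{subg}, respectively. Hence $\Lambda_{\min}\|v\|_2^2\le\|W^{1/2}\XX v\|_n^2+Cr\|v\|_1^2$. The proposition follows from $\|v_S\|_1\le\sqrt{s^*}\|v\|_2$ and $s^*r\to0$.

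\end{document}
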